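\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\numberwithin{thm}{section}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{remark}[thm]{Remark}
\newtheorem{assumptions}{Assumptions}
\newtheorem{algorithm}{Algorithm}

\newcommand{\R}{\mathbb R}
\newcommand{\Ex}{\mathbb E}
\newcommand{\Xfree}{X_{\text{free}}}
\newcommand{\Xrand}{X_{\text{rand}}}
\newcommand{\xend}{x_{\text{end}}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cK}{\mathcal K}
\newcommand{\cP}{\mathcal P}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{Selection among optimal trajectories in probabilistic multi-vehicle planning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A fleet that minimizes total distance ($\ell^1$ coupling) or travel time ($\ell^\infty$ coupling) usually has infinitely many optimal trajectories. Convergence guarantees for PRM* do not say which of them it returns. We study this question for holonomic vehicles in $\R^d$, $d\geq2$. We assume that collisions can be avoided at no extra cost, and that all trips are nonzero (for $\ell^1$) or the longest trip is unique (for $\ell^\infty$). Under a stability condition, valid for all but countably many small safety margins, we prove that PRM* concentrates on the minimizers of a second cost, which we bound on both sides by an explicit entropy. The minimizer is unique for a generic sampling density. In the limit, the $\ell^1$ planner never makes a vehicle wait, and it divides its error equally among the vehicles, however unequal their trips. The $\ell^\infty$ planner wastes a distance that does not tend to zero. In a large unobstructed fleet with uniform sampling and one vehicle to be moved, most of the others drive about $d/(d+1)$ times as far as that vehicle.
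\end{abstract}

\begin{IEEEkeywords}
Multi-Robot Systems, Probabilistic Roadmaps, Asymptotic Optimality, First-Passage Percolation.
\end{IEEEkeywords}

\section{Introduction}
This paper describes how the PRM* planner chooses among the optimal trajectories of a fleet. The cost function is indifferent between these trajectories, but a random roadmap approximates some of them better than others. This small difference in cost determines the schedule of the vehicles and the distances that they drive.

\subsection{Convergence of motion planners}
A probabilistic roadmap \cite{KSLO} joins nearby random samples of a configuration space and searches the resulting graph. Karaman and Frazzoli \cite{KF} proved that, with a suitable connection radius, the cost of the shortest roadmap trajectory tends to the optimum. Later work gave convergence rates \cite{FMT}, near-optimality at bounded average degree \cite{SK}, and finite-sample guarantees for one robot \cite{TSP} and for several \cite{DSPH}. These results concern the cost. When there are many optimal trajectories, they do not distinguish between them.

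Shortest paths through random points are also studied in first-passage percolation \cite{HN,ADH}. Two results are close to our approach. Deuschel and Zeitouni \cite{DZ} showed that longest increasing chains of random points concentrate on the solutions of a variational problem. Bakhtin, Cator, and Khanin \cite{BCK} studied paths that minimize a quadratic action among Poisson points.

Our first contribution is a selection principle for PRM*, in the spirit of a second-order $\Gamma$-limit \cite{AB}. It applies to fleets of holonomic vehicles in $\R^d$, $d\geq 2$, that can avoid collisions at no extra cost, under the non-degeneracy and stability conditions of Section \ref{sec:theory}. The rescaled error of PRM* converges to the minimum of an action functional over the optimal trajectories, and the output approaches the set of minimizers (Theorem \ref{thm:selection}). The integrand is defined by a percolation problem, and we estimate it by an explicit entropy (Theorem \ref{thm:entropy}).

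\subsection{Multi-vehicle problems with many optima}
Lukyanenko and Soudbakhsh \cite{LS} combine the metrics of several vehicles by an $\ell^p$ norm and extend the convergence guarantees to the joint space. The value $p=1$ measures total distance and $p=\infty$ measures time. They note that these are the two values at which the fleet acquires additional geodesics. In their simulations, $p=1$ tends to make the vehicles take turns, $p=\infty$ produces needless motion, and $p=10$ initially resembles $p=\infty$. It is natural to ask which of these effects survive as the number of samples grows.

Our second contribution answers this for PRM* in the setting above. For $p=1$, taking turns disappears: in the limit all vehicles move at almost every moment. Moreover, all of them drive asymptotically the same excess distance (Theorem \ref{thm:distance}). For $p=\infty$, needless motion persists. It also persists when $p$ is proportional to the logarithm of the average degree, which at the standard radius means $p\asymp\log\log n$ for $n$ samples. For large unobstructed fleets with uniform sampling, we identify both the schedule and, in the time-minimizing case, the distances driven (Theorems \ref{thm:sync} and \ref{thm:time}). The simulations in \cite{LS} use RRT*, robots on rails, and Reeds-Shepp cars, which our theorems do not cover.

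\subsection{Outline of the paper}
Section \ref{sec:theory} gives the assumptions and states the selection principle and the entropy bounds. We then construct a limiting model, compare it with the roadmap, and prove both results. Section \ref{sec:applications} applies them to uniqueness of the limit, distance minimization, large fleets, and time minimization.

\section{Selection and Convergence Guarantees}
\label{sec:theory}

\subsection{Mathematical Preliminaries}
Consider $k\geq2$ vehicles in $\R^d$, $d\geq2$. Their joint space $X=(\R^d)^k$ has dimension $Q=kd$ and norm
$$\|x\|=\|(|x_1|,\ldots,|x_k|)\|_p,$$
where $|\cdot|$ is the Euclidean norm. We write $\ell(\Gamma)$ for the length of a joint trajectory and $D_i(\Gamma)$ for the distance driven by vehicle $i$. For $n$ samples and connection radius $r=r_n$, the average degree is proportional to $\lambda=nr^Q$.

Place the starting configuration at $0$. Let $\xend$ be the destination, and let $L_i=|(\xend)_i|$. If $L_i>0$, write $x_i=(s_i,y_i)\in\R\times\R^{d-1}$ in orthonormal coordinates whose first axis points to the destination of vehicle $i$. We split $x=(u,y)\in E\times\R^m$ in one of two ways.

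\emph{Case D (distance).} Here $p=1$ and all $L_i>0$. Put $u=(s_1,\ldots,s_k)$, $y=(y_1,\ldots,y_k)$, and
\begin{gather*}
\tau=\sum_i s_i,\qquad \cC=\{u: s_i\geq0\text{ for all }i\},\\
q(u,y)=\sum_i\frac{|y_i|^2}{2s_i},\qquad h(u)=\prod_i s_i^{(d-1)/2}.
\end{gather*}

\emph{Case T (time).} Here $p=\chi\log\lambda$ for a fixed $\chi\in(0,\infty]$, and we set $\rho=\exp(-2/((d-1)\chi))$. The main example is $p=\infty$, $\rho=1$. We require $L_j<\rho L_1$ for all $j\geq2$. Put $u=(s_1,x_2,\ldots,x_k)$, $y=y_1$, and
\begin{gather*}
\tau=s_1,\qquad \cC=\{u:|x_j|\leq\rho s_1\text{ for all }j\geq2\},\\
q(u,y)=\frac{|y|^2}{2s_1},\qquad h(u)=s_1^{(d-1)/2}.
\end{gather*}

In both cases we set $q=\infty$ when $u$ is outside the interior $\cC^\circ$ of the cone $\cC$. The dimension $m$ is $k(d-1)$ in Case D and $d-1$ in Case T. Put
$$a=m/2\geq1/2,\qquad b=Q-a\geq3,\qquad L=\tau(\xend).$$
Let $F=\cC\cap\{\tau=1\}$, with relative interior $F^\circ$. A Lipschitz trajectory $\gamma:[0,L]\to E$ from $0$ to $\xend$ is \emph{admissible} if $\dot\gamma\in F$ almost everywhere. For $p=1$ and $p=\infty$, these are exactly the unit-speed geodesics from $0$ to $\xend$. One of them is the \emph{synchronized} trajectory $\gamma^0(t)=tv^0$, where $v^0=\xend/L\in F^\circ$.

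Let $\nu$ be the probability measure on $F$ with density proportional to $h$. It is a Dirichlet distribution in Case D and a product of uniform distributions on balls in Case T. Its \emph{entropy function} (Cram\'er transform) is
$$I(v)=\sup_\theta\Big(\theta\cdot v-\log\int e^{\theta\cdot w}d\nu(w)\Big).$$
For $v\in F^\circ$ the supremum is attained. The corresponding \emph{tilted law}, proportional to $e^{\theta\cdot w}d\nu$, has mean $v$, and its covariance is the inverse of the Hessian of $I$ along $F$.

We use three facts about log-concavity. Marginals of log-concave functions are log-concave \cite{Pre}. A probability density $e^{-U}$ on a convex domain, with $\nabla^2U>0$, satisfies the Brascamp--Lieb inequality $\Var g\leq\Ex\langle(\nabla^2U)^{-1}\nabla g,\nabla g\rangle$ \cite{BL}. A nonnegative variable with log-concave density satisfies $\Ex W^2\leq2(\Ex W)^2$ \cite{BMP}.

The fleet and the problem are fixed as $n\to\infty$. We write \emph{whp} for ``with probability tending to $1$.''

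\subsection{Assumptions, Algorithm, and Guarantees}

\begin{assumptions}\label{ass}
We are in Case D or Case T, and:
\begin{enumerate}
\item The sets $\Xfree\subset\Xrand\subset X$ are bounded and open.
\item The sampling density $f$ on $\Xrand$ extends to a positive continuous function on its closure.
\item We have $r\to0$ and $\lambda\geq C_*\log n$, where $C_*$ is a sufficiently large constant depending on $k$, $d$, and $\min f$.
\item Some admissible trajectory lies in $\Xfree$.
\end{enumerate}
\end{assumptions}

The third condition includes the standard PRM* radius. The fourth allows obstacles and conflicts between vehicles, provided that they can be resolved by scheduling in Case D, or by rerouting vehicles $2,\ldots,k$ in Case T.

\begin{algorithm}[PRM*]
Draw $n$ independent samples with density $f$. The vertices are $0$, $\xend$, and the samples in $\Xfree$. Join two vertices if the segment between them has length at most $r$ and lies in $\Xfree$. Return any shortest trajectory $\Gamma_n$ from $0$ to $\xend$.
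\end{algorithm}

We parametrize roadmap trajectories at constant speed on $[0,L]$ and define their \emph{rescaled error} by
$$\cE(\Gamma)=\lambda^{1/a}\big(\ell(\Gamma)-L\big).$$
In Section \ref{sec:model} we construct a convex function $\phi$ that depends only on $k$, $d$, the case, and $\rho$. The \emph{action} of an admissible trajectory is
$$\cA(\gamma)=\int_0^L f(\gamma(t))^{-1/a}\,\phi(\dot\gamma(t))\,dt.$$
Let $\cA^\circ$ and $\cA_*$ be its infima over the admissible trajectories in $\Xfree$ and in $\overline{\Xfree}$, respectively. The problem is \emph{stable} if $\cA^\circ=\cA_*$. A \emph{minimizer} is an admissible trajectory in $\overline{\Xfree}$ with action $\cA_*$.

\begin{thm}\label{thm:selection}
Under Assumptions \ref{ass}, we have $\cA^\circ<\infty$, and for every $\epsilon>0$ the following hold whp:
\begin{enumerate}
\item $\cA_*-\epsilon\leq\cE(\Gamma_n)\leq\cA^\circ+\epsilon$,
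\item $\Gamma_n$ is uniformly within $\epsilon$ of an admissible trajectory in $\overline{\Xfree}$ of action at most $\cA^\circ$.
\end{enumerate}
Thus, for a stable problem, $\cE(\Gamma_n)\to\cA_*$ and the distance from $\Gamma_n$ to the set of minimizers tends to $0$, in probability.
\end{thm}

\begin{thm}\label{thm:entropy}
Let $V$ be the volume of $\{\tau\leq1,\ q\leq1\}$. For every $v\in F^\circ$,
$$\frac{e^{I(v)}}{6\sqrt a}\leq V\phi(v)^a\leq25\,(1+I(v))\,e^{I(v)}.$$
On $F\setminus F^\circ$ we have $\phi=\infty$.
\end{thm}

\begin{remark}\label{rem:stable}
Call a problem \emph{unobstructed} if $\gamma^0$ lies in $\Xfree$. An unobstructed problem with constant $f$ is stable, with $\cA_*=Lf^{-1/a}\phi(v^0)$, by Jensen's inequality. A problem with convex $\Xfree$ is stable, as one sees by replacing $\gamma$ with $(1-\delta)\gamma+\delta\gamma^0$. In general, impose a safety margin by keeping only the points at distance greater than $\delta$ from $X\setminus\Xfree$. For $\delta<\delta'$ we have $\cA^\circ(\delta)\leq\cA_*(\delta')\leq\cA^\circ(\delta')$. Since $\cA^\circ(\delta)$ is monotone, all but countably many small margins give stable problems.
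\end{remark}

\subsection{The limiting model}
\label{sec:model}
Put $\eta=\lambda^{-1/m}$, $P(u,y)=r(u,\eta y)$, and
$$q_n(u,y)=\eta^{-2}\big(\|(u,\eta y)\|-\tau(u)\big).$$
After rescaling by $P^{-1}$, the samples have intensity $f\circ P$, every edge has $\tau\leq1$, and $\cE(\Gamma)$ is $r$ times the sum of $q_n$ over the edges of $\Gamma$. The function $q_n$ is nonnegative and subadditive.

\begin{lemma}\label{lem:q}
We have $q_n\to q$ almost everywhere, and $q_n\leq q+o(1)\tau$ uniformly on $\cC^\circ\times\R^m$. Also,
\begin{equation}\label{eq:y}
|y|^2\leq2\|(u,\eta y)\|\,q_n(u,y).
\end{equation}
\end{lemma}
\begin{proof}
Write $N=(s^2+\eta^2|y|^2)^{1/2}$. For $s>0$, the quotient $(N-s)/\eta^2$ increases to $|y|^2/(2s)$ as $\eta\downarrow0$. For $s<0$ it tends to $\infty$. Moreover, $\eta^2|y|^2\leq2N(N-s)$. Applying this to each vehicle in Case D, and to the first vehicle in Case T, gives \eqref{eq:y}. It also gives the other claims for $p=1,\infty$.

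For $\chi<\infty$ we have $\rho^p=\eta^2$ and $p\to\infty$. On $\cC^\circ$, concavity of $t^{1/p}$ gives $N\leq\|(u,\eta y)\|\leq N+k\eta^2s_1/p$. If instead $|x_j|\geq\rho's_1>0$ for some $\rho'\in(\rho,1]$, then the norm is at least $s_1(1+\rho'^p)^{1/p}$. Hence $q_n\geq s_1(\rho'/\rho)^p/(2p)\to\infty$.
\end{proof}

By \eqref{eq:y}, a trajectory from $0$ to $\xend$ with $\cE=O(1)$ stays within $O(\eta)$ of $E$.

Let $\cP_c$ be Poisson processes of intensity $c$ on $E\times\R^m$, coupled to increase with $c$, and let $\cP=\cP_1$. A \emph{chain} is a finite sequence whose interior points belong to $\cP$ and whose steps have $\tau\leq1$. Its \emph{cost} is the sum of $q$ over its steps. Let $T(x,x')$ be the infimal cost from $x$ to $x'$. The \emph{anchor} $A(x)$ is the point of $\cP$ nearest to $x$ in the $y$-coordinate, among those within $1$ of $x$ in the $u$-coordinate.

\begin{lemma}\label{lem:connect}
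For each compact $\cK\subset F^\circ\times\R^m$ there is $C$ such that:
\begin{enumerate}
\item For every $K$, the following holds whp as $R\to\infty$. Any $x,x'\in B(0,KR)$ with $x'-x\in t\cK$ for some $t\in[1,R]$ are joined by a chain of cost at most $CR$ whose steps have $\tau\leq3/4$.
\item $\Ex\,T(A(0),A(Rz))\leq CR$ for $z\in\cK$ and $R\geq C$.
\end{enumerate}
\end{lemma}
\begin{proof}
Round $x$ and $x'$ to a lattice of small mesh $\kappa=\kappa(\cK)$. Divide the segment between the rounded points into $N=\lceil2t\rceil$ equal parts. For each interior division point, consider the cylinder of points within $\kappa$ of it in the $u$-coordinate. Choose the point of $\cP$ in this cylinder that is nearest in the $y$-coordinate, and call this distance $Y_j$. The cylinders are disjoint, so the $Y_j$ are independent, with $\mathbb P(Y_j>s)=e^{-cs^m}$.

Since $t/N\in[1/3,1/2]$, the $u$-steps of the resulting chain from $x$ to $x'$ lie in a fixed compact subset of $\cC^\circ\cap\{\tau\leq3/4\}$. Its cost is therefore at most $C(N+\sum Y_j^2)$. All moments of $Y_j$ are finite, so this exceeds $C'R$ with probability smaller than any power of $1/R$. There are only polynomially many choices of $N$ and of the rounded points, which proves (1).

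For (2), enlarge $\cK$ slightly. Use the same construction for the endpoints with the $u$-coordinates of the anchors and the $y$-coordinates of $0$ and $Rz$. There are now boundedly many choices. Restoring the $y$-coordinates of the anchors changes only the first and last steps, at bounded expected cost.
\end{proof}

The function $z\mapsto\Ex\,T(A(0),A(z))$ is subadditive. By Lemma \ref{lem:connect}(2), the limit
$$\tilde\phi(z)=\lim_{R\to\infty}R^{-1}\Ex\,T(A(0),A(Rz))$$
exists and is finite on $\cC^\circ\times\R^m$. It is positively homogeneous and convex. Translations act ergodically on $\cP$, so Kingman's subadditive ergodic theorem \cite{Kin} gives $T(A(0),A(Rz))/R\to\tilde\phi(z)$ in probability along powers of two. From now on $R$ is a power of two.

By reflection, $\tilde\phi$ is even in $y$. Hence $\tilde\phi(u,y)\geq\tilde\phi(u,0)$. Call a linear function $\theta$ on $E$ a \emph{minorant} if $\theta\leq\tilde\phi(\cdot,0)$ on $\cC^\circ$. We define $\phi$ to be the supremum of all minorants. It is convex and lower semicontinuous, equals $\tilde\phi(\cdot,0)$ on $\cC^\circ$, and is infinite outside $\cC$.

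\begin{lemma}\label{lem:uniform}
Fix a minorant $\theta$ and $K,\epsilon>0$. Whp as $R\to\infty$, every chain with endpoints $(u,y),(u',y')\in\cP\cap B(0,KR)$ costs at least $\theta(u'-u)-\epsilon R$.
\end{lemma}
\begin{proof}
Fix $\bar x\in F^\circ\times\{0\}$, a small $\delta$, and a finite $\delta^2$-net of $B(0,K+1)$. Consider a chain of finite cost from $x$ to $x'$, so that $u'-u\in\cC$. Choose net points $z,z'$ within $\delta^2$ of $x/R-\delta\bar x$ and $x'/R+\delta\bar x$. Then $z'-z\in\cC^\circ\times\R^m$.

Whp, the anchors $A(Rz)$ of all net points are within $\delta^2R$ of $Rz$. Lemma \ref{lem:connect}(1) then joins $A(Rz)$ to $x$, and $x'$ to $A(Rz')$, at cost at most $C\delta R$, with $C$ independent of $\delta$. There are finitely many pairs $z,z'$. So whp every such chain costs at least
$$R\tilde\phi(z'-z)-C'\delta R\geq\theta(u'-u)-C''\delta R.\qedhere$$
\end{proof}

We need two exact symmetries. The use of linear changes of a Poisson environment follows \cite{BCK,BD}.

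(S1) For chains in $\cP_c$ whose steps have $\tau\leq\alpha$, the function $\phi$ is replaced by $(c\alpha^Q)^{-1/a}\phi$. Indeed, this model is the image of the original one under $(u,y)\mapsto(\alpha u,\alpha'y)$, where $c\alpha^{Q-m}\alpha'^m=1$. The map multiplies costs by $\alpha'^2/\alpha$.

(S2) In Case D, fix positive weights $\beta_i$ with $\prod\beta_i=1$. Define $q^\beta$, $q_n^\beta$, and $\cE^\beta$ by multiplying the contribution of vehicle $i$ by $\beta_i$. Thus
$$\cE^\beta=\lambda^{1/a}\sum_i\beta_i(D_i-L_i).$$
The map $y_i\mapsto\beta_i^{1/2}y_i$ preserves volume and turns $q^\beta$ into $q$. Hence Lemma \ref{lem:uniform} holds for $q^\beta$ with the same minorants. In Case T, the superscript $\beta$ is to be ignored.

\subsection{From the limiting model to the roadmap}
The $n$ samples can be coupled to lie, whp, between Poisson processes of intensities $(1\pm n^{-1/3})nf$. We use the smaller process for the upper bound and the larger one for the lower bound. By Assumption (3) and a union bound over an $r/16$-net, whp
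\begin{equation}\label{eq:cover}
\text{every $r/8$-ball in $\Xfree$ contains a sample.}
\end{equation}

\begin{prop}\label{prop:upper}
We have $\cA^\circ<\infty$. For every $\epsilon>0$, whp $\Gamma_n$ exists and $\cE(\Gamma_n)\leq\cA^\circ+\epsilon$.
\end{prop}
\begin{proof}
Let $\gamma\subset\Xfree$ be admissible. For small $\delta$, the trajectory $(1-\delta)\gamma+\delta\gamma^0$ is free and has velocity in a compact convex subset of $F^\circ$. Hence $\cA^\circ<\infty$. By convexity of $\phi$ and continuity of $f$, this replacement increases the action by an arbitrarily small amount. So does passing to a fine inscribed polygon. It therefore suffices to obtain the bound $\cA(\gamma)+\epsilon$ for a free polygon with velocities $v_j\in F^\circ$ and durations $t_j$.

After subdividing, choose $\alpha\in(3/4,1)$ and numbers $c_j$ below the minimum of $f$ on side $j$, such that
$$\sum_jt_j(c_j\alpha^Q)^{-1/a}\phi(v_j)<\cA(\gamma)+\epsilon/4.$$
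Rescale by $P^{-1}$. Leave a gap of $\tau$-length about $\delta/r$ at both ends of each side, and divide the rest into blocks of $\tau$-length $R$. On side $j$, use the model (S1) with parameters $c_j,\alpha$, and join the anchors of consecutive block endpoints by chains within $1$ of optimal. If $R$ is large and fixed, the ergodic theorem bounds their total cost by $(\cA(\gamma)+\epsilon/2)/r$, whp.

Fill the gaps, including those at the start and destination, using Lemma \ref{lem:connect}(1) at intensity $\min c_j$. This costs at most $C\delta/r$, with $C$ independent of $\delta$. By Lemma \ref{lem:q}, the image of the whole chain under $P$ has $\cE=O(1)$. It therefore follows $\gamma$ to within $C\delta+o(1)$. For small $\delta$, it stays a positive distance from the obstacles and its interior vertices are samples.

Some steps may have rescaled length $N=\tau+\eta^2q_n>1$. Divide each such step into $\lceil2N\rceil$ equal parts and move the division points to samples using \eqref{eq:cover}. The new steps are roadmap edges of total length at most $2N$. Since $\eta^2q_n\geq(1-\alpha)N$, this multiplies the cost of the step by at most $2/(1-\alpha)$.

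In the gaps, the added cost is at most $C'\delta/r$. A block is affected only if its cost exceeds $(1-\alpha)\eta^{-2}-1$, which tends to infinity. The optimal block costs have finitely many distributions, all integrable and independent of $n$. So the expected total cost of the affected blocks is $o(1/r)$. Taking $\delta$ small completes the proof.
\end{proof}

The lower bound uses coarse-graining of the kind introduced by Grimmett and Kesten \cite{GK}.

\begin{prop}\label{prop:lower}
There are events $\Omega_n$ with $\mathbb P(\Omega_n)\to1$ and the following property. Along any subsequence, choose outcomes in $\Omega_n$ and roadmap trajectories $\Gamma'_n$ from $0$ to $\xend$ without repeated vertices. If $\cE(\Gamma'_n)$ is bounded and $\Gamma'_n\to\gamma$ uniformly, then $\gamma$ is admissible and $\liminf\cE^\beta(\Gamma'_n)\geq\cA(\gamma)$ for every $\beta$.
\end{prop}
\begin{proof}
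Fix $\beta$, a bound $C_0$ for $\cE$, and $\epsilon>0$. Let $\psi$ be the maximum of finitely many minorants, including $0$. Constants below may depend on $\beta,C_0,\psi$, but not on $\epsilon$ or $R$. Extend $f$ to a uniformly continuous function on $X$ with the same bounds, and put $g=f^{-1/a}$.

\emph{Cutting the trajectory.} Rescale by $P^{-1}$ and put $M=\lfloor L/(rR)\rfloor$. Let $z_j=(u_j,y_j)$ be the first vertex with $\tau\geq jR$. Let $c_j$ and $c_j^\beta$ be the $q_n$-cost and $q_n^\beta$-cost of the piece from $z_j$ to $z_{j+1}$. In the norm $\|(u,\eta y)\|$, this piece has length at most $R+1+\eta^2c_j$. By \eqref{eq:y} and subadditivity, it lies within $C(R+c_j)$ of $z_j$, and
$$|u_{j+1}-u_j|\leq C(R+\eta^2c_j).$$
Choose $K_0$ large. For large $n$, every piece with $c_j\geq K_0R$ satisfies $c_j^\beta\geq g(Pz_j)\psi(u_{j+1}-u_j)$. Every other piece lies in $B(Rw_j,KR)$, where $w_j\in\mathbb Z^Q$ is nearest to $z_j/R$ and $K$ is a constant.

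\emph{Good sites.} For $w\in\mathbb Z^Q$, let $c$ be the least multiple of $\epsilon$ that bounds the Poisson intensity on $B(Rw,KR)$. Call $w$ \emph{good} if every chain of distinct points of $\cP_c\cap B(Rw,KR)$ has $q_n^\beta$-cost at least $c^{-1/a}\psi(u'-u)-2\epsilon R$, where $u'-u$ is its displacement in $E$.

Only finitely many values of $c$ occur. For fixed $R$, the ball contains finitely many such chains, and almost surely $q_n^\beta\to q^\beta$ on all their steps. Lemma \ref{lem:uniform}, (S1), and (S2) now show that, for any $\delta>0$, each site is bad with probability at most $\delta$, provided that first $R$ and then $n$ is large.

\emph{Counting.} Since $\sum c_j\leq C_0/r$, we have $\sum|w_{j+1}-w_j|\leq CM$. As $w_0=0$, there are at most $e^{C'M}$ possible sequences $(w_j)$. Also $\tau(w_j)=j+O(1)$, so sites whose indices differ by at least a constant $K'$ depend on disjoint balls. The probability that some sequence has $\epsilon M$ bad terms is thus at most
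$$e^{C'M}2^M\delta^{\epsilon M/K'}.$$
This tends to $0$ if $\delta$ is small. A piece with $c_j<K_0R$ has $\psi(u_{j+1}-u_j)\leq CR$. Consequently, whp every trajectory with $\cE\leq C_0$ satisfies
\begin{equation}\label{eq:blocks}
\cE^\beta\geq r\sum_{j=1}^{M-2}g(Pz_j)\psi(u_{j+1}-u_j)-C\epsilon.
\end{equation}
We omitted the end pieces because $0$ and $\xend$ are not samples.

\emph{Passing to the limit.} By a diagonal argument, choose $\Omega_n$ on which \eqref{eq:blocks} eventually holds for each member of a countable dense family of parameters $(\beta,C_0,\psi,\epsilon)$. The limit $\gamma$ lies in $E$. It satisfies $\tau(\gamma(t))=t$, because $\ell(\Gamma'_n)\to L$. Hence $Pz_j=\gamma(jrR)+o(1)$ uniformly in $j$.

Group the terms of \eqref{eq:blocks} according to a fixed partition of $[0,L]$, and use subadditivity of $\psi$ and uniform continuity of $g$. Letting $n\to\infty$, then refining the partition, and then letting $\epsilon\to0$ gives
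$$\liminf\cE^\beta(\Gamma'_n)\geq\int_0^Lg(\gamma)\psi(\dot\gamma)\,dt.$$
Now let $\psi$ increase to $\phi$. The integral stays bounded, so $\dot\gamma\in F$ almost everywhere. The bound extends to all $\beta$ by continuity.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:selection}]
By Proposition \ref{prop:upper}, we may shrink $\Omega_n$ so that $\cE(\Gamma_n)\leq\cA^\circ+o(1)$ on it. For any choice of outcomes in $\Omega_n$, the $\Gamma_n$ are uniformly Lipschitz. Every subsequence therefore has a further subsequence converging to some $\gamma\subset\overline{\Xfree}$. Along it, Proposition \ref{prop:lower} gives
$$\cA_*\leq\cA(\gamma)\leq\liminf\cE(\Gamma_n)\leq\cA^\circ.$$
Hence neither claim can fail on $\Omega_n$ for infinitely many $n$.
\end{proof}

\subsection{Entropy bounds}
We bound $\phi$ below by counting trajectories and above by a greedy construction. For $u\in\cC^\circ$, the volume of $\{y:q(u,y)\leq c\}$ is proportional to $h(u)c^a$. Writing $u=\tau w$, we see that Lebesgue measure on $\{\tau\leq1,\ q<\infty\}$ has the image
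\begin{equation}\label{eq:product}
V\cdot b\tau^{b-1}d\tau\cdot d\nu(w)\cdot aq^{a-1}dq
\end{equation}
in the variables $(\tau,w,q)$. For a continuous, positively homogeneous function $\zeta$ on $E$, put
$$Z(\zeta)=\int_0^1\!\!\int_Fe^{\zeta(\tau w)}\,d\nu(w)\,b\tau^{b-1}d\tau.$$
Let $\zeta[\Gamma]$ be the sum of $\zeta$ over the $u$-components of the edges of $\Gamma$, in the original coordinates.

\begin{lemma}\label{lem:moment}
If $t^a>V\,\Gamma(a+1)Z(\zeta)\max f$, where $\Gamma(a+1)$ is the gamma function, then whp
$$\zeta[\Gamma_n]\leq t\,\cE(\Gamma_n)+\sqrt r.$$
\end{lemma}
\begin{proof}
Give each rescaled edge the weight $e^{\zeta-tq_n}$, and give a path the product of its edge weights. The paths from $0$ through $j$ distinct samples have expected total weight at most $Z_n^j$, where
$$Z_n=\max f\int_{\|(u,\eta y)\|\leq1}e^{\zeta(u)-tq_n(u,y)}\,du\,dy.$$
On this domain $u$ is bounded, and $q_n\geq|y|^2/2$ by \eqref{eq:y}. Lemma \ref{lem:q}, dominated convergence, and \eqref{eq:product} give $\limsup Z_n<1$. Summing over $j$ and using Markov's inequality, whp no path has weight above $e^{1/(2\sqrt r)}$. The last edge, to $\xend$, has bounded weight. Take logarithms and multiply by $r$.
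\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:entropy}]
\emph{Lower bound.} Let $\theta$ attain $I(v)$, and put $M(\tau)=\int e^{\tau\theta\cdot(w-v)}d\nu$. Then $M(1)=e^{-I(v)}$ and $M'(1)=0$. Up to a constant, $\tau^{b-1}M(\tau)$ is a marginal of the log-concave function $h(u)e^{\theta\cdot(u-\tau v)}$ on $\cC$. Its logarithm therefore lies below its tangent at $1$:
\begin{equation}\label{eq:tangent}
\tau^{b-1}M(\tau)\leq e^{-I(v)-(b-1)(1-\tau)}.
\end{equation}
For $\zeta=a\tau+\theta\cdot(u-\tau v)$, this gives
$$Z(\zeta)\leq\frac{b}{a+b-1}e^{a-I(v)}\leq2e^{a-I(v)}.$$
Take an unobstructed problem with constant density and $v^0=v$. Then $\zeta[\Gamma_n]=aL$. Lemma \ref{lem:moment}, Theorem \ref{thm:selection}, and Remark \ref{rem:stable} give
$$a^a\leq V\phi(v)^a\,\Gamma(a+1)Z(\zeta).$$
The lower bound follows from Stirling's estimate
\begin{equation}\label{eq:stirling}
\Gamma(a+1)\leq3\sqrt a\,(a/e)^a\qquad(a\geq1/2).
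\end{equation}

\emph{Upper bound.} Now let $\theta$ be a minorant with $\theta(v)=\phi(v)$, and put $S=\{w\in F:\theta(w)\geq\theta(v)\}$. Build a chain in $\cP$ by always taking the cheapest step with $w\in S$ and $1/2<\tau\leq1$. Successive searches examine disjoint ranges of $\tau$, so the steps are independent and identically distributed. By \eqref{eq:product}, the variable $V\nu(S)(1-2^{-b})q^a$ is exponential with mean $1$, and $\Ex\tau\geq b/(b+1)$.

The steps are integrable, since $|y|^2\leq2q$, and they satisfy $\theta(u)\geq\tau\phi(v)$. Lemma \ref{lem:uniform} and the law of large numbers give $\phi(v)\Ex\tau\leq\Ex q$. Thus
$$V\phi(v)^a\leq\frac{\Gamma(1+1/a)^a(1+1/b)^a}{(1-2^{-b})\,\nu(S)}\leq\frac{8\sqrt2\,e}{7\,\nu(S)}.$$

It remains to compare $J=-\log\nu(S)$ with $I(v)$. Such comparisons are known \cite{BC}, and we include the short argument. Suppose that $J>1$, and let $Y=\theta(W-v)$ with $W\sim\nu$. The function $\mathbb P(Y\geq s)$ is log-concave, so it is at most $e^{-J-\kappa s}$ for some $\kappa>0$. Hence $\kappa Y+J$ is stochastically dominated by an exponential variable, and $\Ex e^{t\kappa Y}\leq e^{-tJ}/(1-t)$ for $0<t<1$. Taking $t=1-1/J$ gives $I(v)\geq J-1-\log J$. It follows that $J\leq2(1+I(v))$ and
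$$e^J\leq2e(1+I(v))e^{I(v)}.$$
This also holds when $J\leq1$. The upper bound follows because $16\sqrt2e^2/7<25$.

\emph{Boundary.} The measure $\nu$ gives no mass to supporting hyperplanes of $F$, so $I=\infty$ on $F\setminus F^\circ$. Since $I$ is lower semicontinuous, the lower bound shows that $\phi$ tends to infinity at the boundary. By convexity, it is infinite there.
\end{proof}

\section{Applications}
\label{sec:applications}
Assumptions \ref{ass} remain in force, and $D_i=D_i(\Gamma_n)$.

\subsection{Convergence to a single trajectory}
The sampling density has no effect on the optimal cost, but it appears in the action. A perturbation argument in the manner of Ma\~n\'e \cite{Man} shows that it usually determines the limit.

\begin{thm}\label{thm:generic}
Fix all data except the density. For a dense $G_\delta$ set of positive functions in $C(\overline{\Xrand})$, sampling proportionally to the function gives at most one minimizer. If the resulting problem is stable, for example if $\Xfree$ is convex, then $\Gamma_n$ converges in probability to a deterministic trajectory.
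\end{thm}
\begin{proof}
Multiplying $f$ by a constant does not change the minimizers. As a function of $g=f^{-1/a}$, the value $\cA_*$ is concave and locally bounded, hence continuous. By Mazur's theorem \cite{Phe}, a continuous concave function on an open convex subset of a separable Banach space is G\^ateaux differentiable on a dense $G_\delta$ set.

For each minimizer $\gamma$, the image of the measure $\phi(\dot\gamma)dt$ under $\gamma$ is a supergradient of $\cA_*$. At a point of differentiability these measures coincide. Since $\phi>0$ on $F$, their support is the image of $\gamma$. This determines $\gamma$, because $\tau(\gamma(t))=t$. Now apply Theorem \ref{thm:selection}.
\end{proof}

\subsection{Total distance: no waiting and equal detours}

\begin{thm}\label{thm:distance}
Consider Case D.
\begin{enumerate}
\item In every admissible trajectory of finite action, all vehicles have positive speed at almost every time. For each $\delta\in(0,L]$ there is $c>0$ such that, whp, every vehicle in $\Gamma_n$ advances at least $c$ during every time interval of length $\delta$.
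\item If the problem is stable, then for every vehicle $i$,
$$\frac{D_i-L_i}{\sum_j(D_j-L_j)}\longrightarrow\frac1k\quad\text{in probability.}$$
\end{enumerate}
\end{thm}
\begin{proof}
The first assertion holds because $\phi=\infty$ on the boundary of the simplex $F$. Next, suppose that $\cA(\gamma)\leq\cA^\circ$. By Jensen's inequality, the mean velocity of $\gamma$ on an interval of length $\delta$ lies in $F\cap\{\phi\leq C/\delta\}$. This is a compact subset of $F^\circ$, so Theorem \ref{thm:selection}(2) gives (1).

For (2), work on the events $\Omega_n$ from the proof of Theorem \ref{thm:selection}. Let $(e_i)$ be any subsequential limit of the bounded vectors $(\lambda^{1/a}(D_i-L_i))$. Then $\sum e_i=\cA_*$, which is positive by Theorem \ref{thm:entropy}. Proposition \ref{prop:lower} gives $\sum\beta_ie_i\geq\cA_*$ whenever $\prod\beta_i=1$. Take $\beta_i=t$, $\beta_j=1/t$, and all other weights equal to $1$. The sum is minimal at $t=1$, so $e_i=e_j$.
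\end{proof}

Moving the vehicles one at a time is therefore never selected, even when it is collision-free and exactly optimal. Also, a vehicle with a one-meter trip drives asymptotically the same excess distance as a vehicle with a one-kilometer trip.

\subsection{Large fleets: synchronized motion}
The logarithm of the ratio between the two bounds in Theorem \ref{thm:entropy}, at $v^0$, is
$$\Delta=\log\big(150\sqrt a\,(1+I(v^0))\big).$$
This quantity controls the deviations of all the vehicles together.

\begin{thm}\label{thm:sync}
Suppose that the problem is unobstructed and $f$ is constant. Put $R_i=L_i$ in Case D and $R_i=L$ in Case T. Then whp
$$\sum_{i=1}^k\ \sup_t\frac{|\Gamma_{n,i}(t)-\gamma^0_i(t)|^2}{R_i^2}\leq3\Delta.$$
Suppose also that, for some $c\in(0,1)$, all $L_i\geq cL/k$ in Case D, or $L_j\leq(1-c)\rho L$ for all $j\geq 2$ in Case T. Then $\Delta\leq C(c,d)\log k$.
\end{thm}
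\begin{proof}
By Theorem \ref{thm:selection}, it suffices to prove the bound $2\Delta$ for each minimizer $\gamma$. Write $\langle\cdot\rangle$ for the average over $[0,L]$. We have $\langle\dot\gamma\rangle=v^0$ and $\langle\phi(\dot\gamma)\rangle=\phi(v^0)$. Concavity of the logarithm and Theorem \ref{thm:entropy} give
\begin{equation}\label{eq:gap}
\langle I(\dot\gamma)\rangle-I(v^0)\leq\Delta.
\end{equation}

In Case T, every tilted law is a product of laws on the unit ball, so its covariance is at most the identity. Thus $I(v)-|v|^2/2$ is convex on $F^\circ$. By Jensen's inequality and \eqref{eq:gap}, $\langle|\dot\gamma-v^0|^2\rangle\leq2\Delta$. The claim follows by Cauchy--Schwarz.

In Case D, let $W$ have the tilted law with mean $v$. The Hessian of its potential is the restriction of $\frac{d-1}2\operatorname{diag}(w_i^{-2})$ to $F$. The Brascamp--Lieb inequality gives
$$\Var(\xi\cdot W)\leq\frac2{d-1}\sum_i\xi_i^2\,\Ex W_i^2\leq4\sum_i\xi_i^2v_i^2$$
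for all $\xi\in\R^k$. Hence $I(v)+\frac14\sum\log v_i$ is convex on $F^\circ$, and \eqref{eq:gap} yields $\sum_i\langle\log(v_i^0/\dot s_i)\rangle\leq4\Delta$. The $i$th term is the relative entropy of $dt/L$ with respect to $\dot s_i\,dt/L_i$. By Pinsker's inequality it is at least $2\sup_t|t/L-s_i(t)/L_i|^2$, which proves the claim.

Under the last hypothesis, $v^0=c\,\Ex W+(1-c)v'$ with $W\sim\nu$ and $v'\in F$. The law of $cW+(1-c)v'$ has mean $v^0$ and density at most $c^{-(b-1)}$ with respect to $\nu$. Jensen's inequality gives $I(v^0)\leq kd\log(1/c)$.
\end{proof}

Under these hypotheses, all but $O(\epsilon^{-2}\log k)$ vehicles follow the synchronized trajectory to relative accuracy $\epsilon$.

\subsection{Travel time: unnecessary motion}
A vehicle can stay close to a straight trajectory while driving much farther than necessary. In Case T, consider the density proportional to $e^{\theta_j\cdot w}$ on the ball $B(0,\rho)\subset\R^d$, with $\theta_j$ chosen so that its mean is $v_j^0$. This is the velocity distribution of maximal entropy that brings vehicle $j$ to its destination on time. Let $\sigma_j$ be its mean speed. For a \emph{parked} vehicle, meaning that $L_j=0$, we have $\sigma_j=\rho d/(d+1)$.

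\begin{thm}\label{thm:time}
Consider Case T.
\begin{enumerate}
\item There is $c>0$ such that whp $D_j\geq L_j+c$ for all $j\geq2$.
\item If the problem is unobstructed and $f$ is constant, then whp
$$\sum_{j=2}^k\Big(\frac{D_j}{L}-\sigma_j\Big)^2\leq3\Delta.$$
\end{enumerate}
\end{thm}
\begin{proof}
(1) Choose a unit vector $\xi$ with $\xi\cdot(\xend)_j=L_j$, and put $\zeta=\tau-\kappa(|x_j|-\xi\cdot x_j)$. Then $Z(\zeta)\to0$ as $\kappa\to\infty$. For large $\kappa$, Lemma \ref{lem:moment} therefore applies with $t=L/(2\cA^\circ+2)$. It gives $L-\kappa(D_j-L_j)\leq L/2$ whp.

(2) Put $\hat\delta_j=D_j/L-\sigma_j$. Since $D_j\leq\ell(\Gamma_n)\to L$ and $0<\sigma_j<1$, whp $\hat\delta\in[-1,1]^{k-1}$. Fix $\delta$ in this cube with $|\delta|^2\geq3\Delta$. By compactness, it suffices to show that whp $\hat\delta$ avoids some neighborhood of $\delta$. Put
\begin{align*}
\zeta={}&\big(a-\tfrac12|\delta|^2\big)\tau+\sum_j\theta_j\cdot(x_j-\tau v_j^0)\\
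&+\tfrac12\sum_j\delta_j(|x_j|-\sigma_j\tau),
\end{align*}
so that $\zeta[\Gamma_n]=aL+\frac L2\,\delta\cdot(\hat\delta-\delta)$.

To estimate $Z(\zeta)$, fix $\tau$. Let the $W_j$ be independent, with densities proportional to $e^{\tau\theta_j\cdot w}$ on $B(0,\rho)$, and put $\sigma_j(\tau)=\Ex|W_j|$. The function
$$\tau^d\int_{|w|\leq\rho}e^{\tau\theta_j\cdot w}dw=\int_{|z|\leq\rho\tau}e^{\theta_j\cdot z}dz$$
is log-concave in $\tau$. Differentiating its logarithm twice gives $\Var(\theta_j\cdot W_j)\leq d/\tau^2$. Since $\Var|W_j|\leq1/4$, we obtain
$$|\sigma_j'(\tau)|=|\operatorname{Cov}(|W_j|,\theta_j\cdot W_j)|\leq\sqrt d/(2\tau).$$
Hence $\tau|\sigma_j(\tau)-\sigma_j|\leq\frac12\sqrt d\,(1-\tau)$. Hoeffding's lemma now gives
$$\log\Ex\,e^{\frac\tau2\sum\delta_j(|W_j|-\sigma_j)}\leq\frac{|\delta|^2}{32}+\frac{(k-1)\sqrt d}{4}(1-\tau).$$
Combining this with \eqref{eq:tangent}, we get
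$$Z(\zeta)\leq e^{a-I(v^0)-\frac{15}{32}|\delta|^2}\int_0^1b\,e^{-B(1-\tau)}d\tau,$$
where $B=a+b-1-\frac12|\delta|^2-\frac14(k-1)\sqrt d$. Since $b-1=(k-1)d+a$ and $|\delta|^2\leq k-1$, we have $B\geq(k-1)d/2+2a\geq b/2$. So the integral is at most $2$. Theorem \ref{thm:entropy} and \eqref{eq:stirling} yield
$$V\phi(v^0)^a\,\Gamma(a+1)Z(\zeta)\leq a^ae^{\Delta-\frac{15}{32}|\delta|^2}<a^a.$$
Thus Lemma \ref{lem:moment} applies with some $t$ satisfying $t\cA_*<aL$. It follows that whp $\delta\cdot(\hat\delta-\delta)$ is below a fixed negative number, as required.
\end{proof}

For example, take $p=\infty$ and uniform sampling. Suppose that one vehicle in the plane must drive a distance $L$ along a clear route, and all the others are parked. Then $I(v^0)=0$, and whp
$$\sum_{j\geq2}\Big(\frac{D_j}L-\frac23\Big)^2\leq14.$$
The fleet drives a total distance of $(\frac23k+O(\sqrt k))L$, although a distance of $L$ would achieve the optimal time. By Theorem \ref{thm:sync}, in a large fleet most parked vehicles do this while staying near their parking places.

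Theorem \ref{thm:time}(1) applies to $p=\chi\log\lambda$ for every $\chi>0$. The next result shows that this order of growth is the threshold.

\begin{prop}
Suppose that vehicles $2,\ldots,k$ are parked, $L=L_1>0$, the segment from $0$ to $\xend$ is free, and Assumptions (1)--(3) hold. If $1\leq p=o(\log\lambda)$, then $D_j\to0$ in probability for all $j\geq2$.
\end{prop}
\begin{proof}
Divide the segment into $O(1/r)$ parts of length at most $r/2$, and move each division point to its nearest sample. By \eqref{eq:cover}, whp this gives a roadmap trajectory. Each point moves $O(n^{-1/Q})$ in expectation, so whp $\ell(\Gamma_n)\leq L(1+\lambda^{-1/(2Q)})$. Minkowski's inequality gives $\ell(\Gamma_n)^p\geq L^p+D_j^p$. For large $n$, therefore,
$$(D_j/L)^p\leq2p\lambda^{-1/(2Q)}\leq\lambda^{-1/(4Q)}.$$
The $p$th root of the right side tends to $0$.
\end{proof}

\section{Summary and Conclusions}
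For stable holonomic fleet problems satisfying Assumptions \ref{ass}, we showed that PRM* chooses among optimal trajectories by minimizing a second cost, which is governed by the entropy of the available edges. With $\ell^1$ coupling, this rules out waiting and divides the error equally among the vehicles. With $\ell^\infty$ coupling, it creates motion that further sampling does not remove. For parked vehicles in an unobstructed problem at the standard radius, that motion appears when the coupling parameter reaches the order $\log\log n$.

We did not prove that $\phi$ is strictly convex on $F^\circ$, a question of the same type as strict convexity of limit shapes in first-passage percolation \cite{ADH}. For this reason, we obtain convergence to a single trajectory for generic densities, while for the uniform density we obtain only concentration on the minimizers and the bound of Theorem \ref{thm:sync}. All of our results let the number of samples tend to infinity for a fixed fleet. Finite-sample versions, obstacles that raise the optimal cost, non-holonomic vehicles, and RRT* remain to be studied.

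\end{document}
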